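\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks
\setlist{nosep}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ecal}{\mathcal E}

\title{\textbf{Most Concentrated Phase-Type Distributions of Large Order}}
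\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Erlang law has the least variance among phase-type distributions of given order and mean. This does not say how sharply a phase-type clock can concentrate, since a little distant mass can account for all of its variance. We prove that, for all sufficiently large $n$, every phase-type density of order $n$ satisfies $tf(t)\leq n^n\e^{-n}/(n-1)!$, with equality only for the Erlang law. More generally, for each fixed $p<1$ and all $n\geq n_0(p)$, the Erlang law is the unique minimizer, up to scale, of the logarithmic length of a set carrying any prescribed probability up to $p$. The underlying Markov chain may have arbitrary cycles and need not be reversible. The thresholds on $n$ are not explicit, but a bound $tf(t)\leq C\sqrt n$ follows at every order. Consequently, a phase-type law needs of order $N^2$ phases to come within any fixed Kolmogorov distance below $1/2$ of a concentrated harmonic matrix-exponential law of order $N$. We also obtain the exact constant in the Kreiss matrix theorem for Metzler matrices of large size.
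\end{abstract}

\paragraph{Keywords.}
Phase-type distributions; Erlang distribution; concentration function; hitting times; loop erasure; concentrated matrix-exponential distributions.

\paragraph{Mathematics Subject Classification (2020).}
Primary 60E15. Secondary 60J27, 60E07, 15A60.

\section{Introduction}\label{sec:introduction}

A random clock that stands in for a fixed time should ring close to that time with high probability. The classical clocks are the phase-type distributions. One of order $n$ is the law of the absorption time of a Markov jump process with $n$ transient states, and its density is
\begin{equation}\label{eq:ph-density}
  f(t)=\bm\alpha\,\e^{\bm At}(-\bm A)\bm 1,\qquad t>0,
\end{equation}
where $\bm\alpha$ is a probability row vector and $\bm A$ is an invertible subintensity matrix \cite[Chapter~3]{BladtNielsen2017}. Unreachable states are allowed, so order $n$ includes all smaller orders. Dropping the sign conditions on $(\bm\alpha,\bm A)$ gives the matrix-exponential (ME) distributions.

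The two classes are usually compared through the variance at mean one. Aldous and Shepp \cite{AldousShepp1987} proved that the phase-type minimum is $1/n$, attained by the Erlang law. Concentrated ME laws, introduced in \cite{HorvathEtAl2016}, do much better. Battagliola and Peralta construct harmonic ME clocks of odd order $N$ with variance at most $(1+o(1))N^{-2}$ \cite{BattagliolaPeralta2026Harmonic}, and they solve the variance problem for real poles \cite{BattagliolaPeralta2026Real}.

As a comparison of concentration, this is only half complete. A small variance forces an ME clock to be concentrated, but a large variance does not stop a phase-type clock from being so. The period decomposition in \cite[Proposition~4.1]{BattagliolaPeralta2026Harmonic} shows what could go wrong. A harmonic clock is a narrow peak followed by geometrically damped replicas, and with insufficient damping the replicas supply nearly all of the variance. A Markov chain with feedback produces replicas too, and it can pass through each of its states many times. The Aldous--Shepp theorem leaves open whether such a chain could place $99\%$ of its mass in a window far shorter than the Erlang law needs. So does O'Cinneide's extension to the convex order \cite{OCinneide1991}, which does not prevent most of the mass from sitting at one point.

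The strongest general bound known to us is $tf(t)\leq n$. It follows from Yao's theorem that $f(t)/t^{n-1}$ is nonincreasing \cite{Yao2002}, and it permits windows of relative length $1/n$, the scale of the harmonic clocks. The closest earlier work is that of Norris, Peres and Zhai \cite{NorrisPeresZhai2017} in discrete time. They show that a hitting time in an $n$-state chain equals $t>n$ with probability at most $n/t$, and that a chain with feedback attains this order. For reversible chains and $t\geq4n+4$ they improve the bound to $\sqrt{2n}/t$, using loop erasure to obtain a mixture representation that goes back to Miclo \cite{Miclo2010}. That representation relies on a real spectral decomposition, which general chains lack.

We settle the question in continuous time at large orders. Put
\begin{equation}\label{eq:Mn}
  M_n=\frac{n^n\e^{-n}}{(n-1)!}\sim\sqrt{\frac n{2\pi}},
\end{equation}
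and let $\Gamma_n$ be an Erlang variable with $n$ phases. Theorem~\ref{thm:main} has two parts. First, for all sufficiently large $n$, every density \eqref{eq:ph-density} satisfies
\begin{equation}\label{eq:intro-peak}
  tf(t)\leq M_n,\qquad t>0.
\end{equation}
Second, fix $p<1$ and let $n\geq n_0(p)$. Then every phase-type variable $X$ of order $n$ and every Borel set $B$ with $\int_B\mathrm dt/t=h>0$ satisfy
\begin{equation}\label{eq:intro-sets}
  \Pr(X\in B)\leq\max_{c>0}\Pr(c\leq\Gamma_n\leq c\,\e^{h}),
\end{equation}
provided the right-hand side is at most $p$. Neither inequality has an error term, and in both cases equality forces the Erlang law with $n$ phases. The thresholds on $n$ come from a compactness argument and are not explicit.

The proof rests on a counting estimate. A chain may return to a state arbitrarily often. However, if we count only well separated visits, and only on the event that absorption falls in a given short window, then their expected number is essentially at most one. Feedback can therefore sharpen a peak only by lowering its weight. The estimate is an analogue of the elementary bound in \cite[Lemma~2.1]{NorrisPeresZhai2017}, and we combine it with the standard calculus of loop erasure and Poisson ensembles of loops \cite{LawlerLimic2010,LeJan2011}.

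Section~\ref{sec:clocks} reduces the problem to a class of infinitely divisible laws, and Section~\ref{sec:decomposition} proves the counting estimate for that class. Section~\ref{sec:asymptotics} shows that nearly extremal laws are asymptotically normal. Section~\ref{sec:exact} turns this into the exact inequalities. Section~\ref{sec:consequences} treats harmonic clocks and the Kreiss matrix theorem, and Section~\ref{sec:discussion} describes what remains open.

\section{Phase-type random clocks}\label{sec:clocks}

This section defines a scale-free measure of concentration and writes every phase-type law as a finite mixture of infinitely divisible laws. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\varphi_w$ for the centered normal density with standard deviation $w$, and $\varphi=\varphi_1$.

\subsection{The concentration profile}

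For a Borel set $B\subset(0,\infty)$, let $|B|_\times=\int_B\mathrm dt/t$ be its logarithmic length.

\begin{definition}[Concentration profile]\label{def:profile}
For a positive random variable $X$ with density $f$, put
\[
  q_X(0)=\sup_{t>0}tf(t),\qquad
  q_X(h)=\frac1h\sup_{|B|_\times=h}\Pr(X\in B),\quad h>0.
\]
We write $q_n$ for the profile of $\Gamma_n$.
\end{definition}

The profile is unchanged by rescaling $X$, is convex under mixing of laws, and satisfies $q_X(h)\leq q_X(0)$. We only use it for laws with a strictly proper rational Laplace transform. For these, $tf(t)$ is continuous and vanishes at $0$ and $\infty$, so the suprema are attained, on a superlevel set of $tf(t)$ when $h>0$.

The density of $\log\Gamma_n$ is strictly log-concave. Hence the optimal set for $\Gamma_n$ is an interval, unique up to null sets, and $hq_n(h)$ is the right-hand side of \eqref{eq:intro-sets}. Also $q_n(0)=M_n$. The function
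\[
  \Psi(x)=\int_{-x/2}^{x/2}\varphi(s)\dd s,\qquad x\geq0,
\]
is concave and strictly increasing. By the local limit theorem,
\begin{equation}\label{eq:erlang-limit}
  \frac{q_n(h_n)}{\sqrt n}\longrightarrow\frac{\Psi(x)}x
  \qquad\text{whenever }\sqrt n\,h_n\to x\in[0,\infty),
\end{equation}
where $\Psi(x)/x$ is read as $\varphi(0)$ at $x=0$.

Chains without cycles are covered by the classical beta--gamma factorization.

\begin{lemma}\label{lem:hypoexponential}
Let $X=\sum_{i=1}^km_iE_i$, where $k\leq n$, $m_i>0$, and the $E_i$ are independent unit exponentials. Then $q_X(h)\leq q_n(h)$ for every $h\geq0$. Equality for one $h$ forces $k=n$ and $m_1=\dots=m_n$.
\end{lemma}

\begin{proof}
Take $\Gamma_n=E_1+\dots+E_n$. The ratio $W=X/\Gamma_n$ is independent of $\Gamma_n$. If $B$ is optimal for $X$, then
\[
  \Pr(X\in B)=\E\bigl[\Pr(\Gamma_n\in B/W\mid W)\bigr]\leq hq_n(h).
\]
Equality requires $B/W$ to be the optimal interval for $\Gamma_n$ almost surely. Then $W$ is constant, which means that $k=n$ and the $m_i$ agree. For $h=0$, use an optimal point in place of $B$.
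\end{proof}

\subsection{Stages and loop laws}

In a general chain, an exponential holding time is interrupted by excursions. Accordingly, we call $Y$ a \emph{stage} if
\begin{equation}\label{eq:stage}
  \E[\e^{-sY}]=\frac1{1+\chi(s)},\qquad
  \chi(s)=ds+\int(1-\e^{-sy})\,\Pi(\mathrm dy),
\end{equation}
where $d>0$ and $\Pi$ is a finite measure on $(0,\infty)$ with finite mean. Equivalently, $Y=\xi(E)$ for a subordinator $\xi$ with Laplace exponent $\chi$ and an independent unit exponential $E$. Frullani's integral gives
\begin{equation}\label{eq:stage-measure}
  \log(1+\chi(s))=\int(1-\e^{-sy})\,\nu(\mathrm dy),\qquad
  \nu=\int_0^\infty\Pr(\xi(u)\in\cdot\,)\,\frac{\e^{-u}}u\dd u.
\end{equation}
Thus $Y$ is infinitely divisible with L\'evy measure $\nu$, which we call a \emph{stage measure}. Whenever we specify a nonnegative variable by its L\'evy measure, the drift is zero.

\begin{lemma}\label{lem:moments}
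If $\nu$ is a sum of $\ell$ stage measures and $z>0$, then
\[
  \int y\e^{-zy}\nu(\mathrm dy)\leq\frac\ell z,
  \qquad
  \left(\int y\e^{-zy}\nu(\mathrm dy)\right)^2\leq\ell\int y^2\e^{-zy}\nu(\mathrm dy).
\]
\end{lemma}

\begin{proof}
For one stage put $\psi=1+\chi$, a positive concave function. By \eqref{eq:stage-measure}, the first moment is $\psi'(z)/\psi(z)\leq1/z$, and the second is $(\psi'/\psi)^2-\psi''/\psi\geq(\psi'/\psi)^2$. Now add over the stages and apply Cauchy--Schwarz.
\end{proof}

For a set of states $D$, let $\bm A_D$ be the principal submatrix on $D$ and put $\bm R_D(z)=(z\bm I-\bm A_D)^{-1}$. We omit $D$ when it is the whole state space. For $j\in D$ and $D'=D\setminus\{j\}$, the Schur complement formula reads
\[
  \frac1{[\bm R_D(s)]_{jj}}
  =s-A_{jj}-\int_0^\infty\e^{-sy}\,\bm A_{j,D'}\,\e^{\bm A_{D'}y}\bm A_{D',j}\dd y .
\]
The integrand is nonnegative, so $[\bm R_D(s)]_{jj}/[\bm R_D(0)]_{jj}$ is the Laplace transform of a stage.

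\begin{definition}[Loop law]\label{def:loop-law}
Let $\bm A$ be an invertible $n\times n$ subintensity matrix and $V$ a nonempty set of states. A loop variable of order $n$ is a variable $T$ with
\[
  \E[\e^{-sT}]=\frac{\Delta_V(s)}{\Delta_V(0)},\qquad
  \Delta_V(s)=\frac{\det(s\bm I-\bm A_{V^c})}{\det(s\bm I-\bm A)},
\]
where an empty determinant equals one.
\end{definition}

To see that this defines a law, list $V$ as $\gamma_1,\dots,\gamma_k$ and let $D_i$ be the complement of $\{\gamma_1,\dots,\gamma_{i-1}\}$. Cramer's rule gives the telescoping product
\begin{equation}\label{eq:telescope}
  \Delta_V(s)=\prod_{i=1}^k[\bm R_{D_i}(s)]_{\gamma_i\gamma_i}.
\end{equation}
Hence $T$ is a sum of $k\leq n$ independent stages. Logarithmic differentiation of $\Delta_V$ shows that its L\'evy measure is $\theta(y)\dd y/y$, where $\theta(y)=\tr\e^{\bm Ay}-\tr\e^{\bm A_{V^c}y}$. With $p_j(y)=[\e^{\bm Ay}]_{jj}$, we have $0\leq[\e^{\bm A_{V^c}y}]_{jj}\leq p_j(y)$ for $j\notin V$, and therefore
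\begin{equation}\label{eq:theta-bounds}
  \sum_{j\in V}p_j(y)\leq\theta(y)\leq\sum_{j=1}^np_j(y)\leq n.
\end{equation}
A positive multiple of a loop variable is again a loop variable of the same order.

\begin{proposition}\label{prop:mixture}
Every phase-type law of order $n$ is a finite mixture of loop laws of order $n$.
\end{proposition}

\begin{proof}
For distinct $j,l\in D$, splitting a path at its last exit from $j$ gives
\[
  [\bm R_D(s)]_{jl}=[\bm R_D(s)]_{jj}\sum_{j'\in D\setminus\{j\}}A_{jj'}\,[\bm R_{D\setminus\{j\}}(s)]_{j'l}.
\]
Iteration sorts the paths by their loop erasure and yields
\begin{equation}\label{eq:loop-erasure}
  [\bm R_D(s)]_{jl}
  =\sum_{\gamma}\ \prod_{i=1}^{k-1}A_{\gamma_i\gamma_{i+1}}
   \prod_{i=1}^k[\bm R_{D\cap D_i}(s)]_{\gamma_i\gamma_i},
\end{equation}
where $\gamma=(\gamma_1,\dots,\gamma_k)$ runs over the self-avoiding paths in $D$ from $j$ to $l$. This also holds for $j=l$. Insert it into the transform $\bm\alpha\bm R(s)(-\bm A)\bm1$ and use \eqref{eq:telescope}. All coefficients are nonnegative.
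\end{proof}

\section{Decomposition over marked loops}\label{sec:decomposition}

This section proves the counting estimate. An example shows what it must achieve. Let a chain pass through $n$ phases of equal rate and then start again with a fixed probability. Given that it makes $K$ laps, the absorption time is Erlang with $Kn$ phases, and its peak $M_{Kn}$ is about $\sqrt K$ times too high. Conditioning on the full sequence of states therefore cannot prove \eqref{eq:intro-peak}. Conditioning only on the loop erasure leaves at most $n$ stages, but hides the long laps inside them.

We take an intermediate course. We mark time at rate $\lambda$ and erase only the loops that contain no mark. The remaining stages then have short jumps, and their number can be controlled.

\begin{proposition}[Counting estimate]\label{prop:skeleton}
Let $T$ be a loop variable of order $n$ and let $\lambda>0$. Then $T$ can be realized together with a discrete random element $S$, called the skeleton, and an integer $\ell=\ell(S)$ so that the following hold.
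\begin{enumerate}[label=\textup{(\roman*)}]
\item Given $S$, the variable $T$ has L\'evy measure $\e^{-\lambda y}\nu_S(\mathrm dy)$, where $\nu_S$ is a sum of $\ell$ stage measures.
\item For every bounded interval $I$ of length $|I|$,
\begin{equation}\label{eq:count}
  \E[\ell;\,T\in I]\leq n\bigl(2-\Pr(T\in I)+2\lambda|I|\bigr).
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(J_t)$ be the chain with subintensity matrix $\bm A$, and let the marks $\tau_1<\tau_2<\cdots$ form an independent Poisson process of rate $\lambda$. Then
\[
  \E_j[\e^{-s\tau_1};\,J_{\tau_1}=l]=\lambda[\bm R(\lambda+s)]_{jl}.
\]
Cut the path on $[0,\tau_1]$ at its first entrance to $V$, so that either part may be absent, and erase the loops in each part. We call the resulting list of one or two self-avoiding paths a \emph{link} from $j$ to $l$. A state occurs in the link at most twice, and only if the path has visited it. Applying \eqref{eq:loop-erasure} to each part, with $D=V^c$ for the first, gives
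\[
  \E_j[\e^{-s\tau_1};\,\text{the link is }\eta]=\pi_\eta\,\phi_\eta(s).
\]
Here $\pi_\eta\geq0$, and $\phi_\eta$ is a product of factors $(1+\chi(\lambda))/(1+\chi(\lambda+s))$ with $\chi$ as in \eqref{eq:stage}, one for each entry of $\eta$. By \eqref{eq:stage-measure}, each factor has a L\'evy measure of the form $\e^{-\lambda y}$ times a stage measure. The links avoiding $V$ add up to $\lambda\bm R_{V^c}(\lambda+s)$.

A \emph{circuit} is a sequence $\mathsf c=(\eta_1,\dots,\eta_m)$ of links, at least one of which meets $V$, such that each link starts where the cyclically preceding one ends. Put $\pi_{\mathsf c}=m^{-1}\prod_i\pi_{\eta_i}$ and $\phi_{\mathsf c}=\prod_i\phi_{\eta_i}$, and let $\ell_{\mathsf c}$ be the total number of entries. For $s\geq0$ we have
\[
  s\bm I-\bm A=\bigl((\lambda+s)\bm I-\bm A\bigr)\bigl(\bm I-\lambda\bm R(\lambda+s)\bigr),
\]
and $\lambda\bm R(\lambda+s)$ has spectral radius below one. The same holds on $V^c$. Taking determinants,
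\[
  \log\frac{\Delta_V(s)}{\Delta_V(\lambda+s)}
  =\sum_{m\geq1}\frac{\lambda^m}m
    \bigl\{\tr\bm R(\lambda+s)^m-\tr\bm R_{V^c}(\lambda+s)^m\bigr\}
  =\sum_{\mathsf c}\pi_{\mathsf c}\phi_{\mathsf c}(s).
\]
In particular $\sum_{\mathsf c}\pi_{\mathsf c}<\infty$, and
\[
  \E[\e^{-sT}]=\frac{\Delta_V(\lambda+s)}{\Delta_V(\lambda)}
  \exp\Bigl\{\sum_{\mathsf c}\pi_{\mathsf c}\bigl(\phi_{\mathsf c}(s)-1\bigr)\Bigr\}.
\]
Let $S$ be a Poisson process of circuits with intensities $\pi_{\mathsf c}$, and give each of its points an independent duration $T_{\mathsf c}$ with transform $\phi_{\mathsf c}$. The last display realizes $T$ as the sum of these durations and an independent variable with transform $\Delta_V(\lambda+s)/\Delta_V(\lambda)$. In view of \eqref{eq:telescope}, this proves (i) with $\ell=|V|+\sum_{\mathsf c\in S}\ell_{\mathsf c}$.

For (ii), put $p=\Pr(T\in I)$. The Mecke formula \cite[Theorem~4.1]{LastPenrose2018} gives
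\begin{equation}\label{eq:mecke}
  \E[\ell;\,T\in I]=|V|\,p+\sum_{\mathsf c}\pi_{\mathsf c}\ell_{\mathsf c}\Pr(T+T_{\mathsf c}\in I),
\end{equation}
where $T_{\mathsf c}$ is now independent of $T$. We have $\ell_{\mathsf c}\leq2\sum_j\#\{i:j\in\eta_i\}$. By cyclic symmetry, counting the links that contain $j$ amounts to cancelling the factor $m^{-1}$ and requiring $j\in\eta_1$. Dropping the condition that the circuit meet $V$, we obtain
\[
  \sum_{\mathsf c}\pi_{\mathsf c}\ell_{\mathsf c}\Pr(T_{\mathsf c}\in\cdot\,)\leq2\sum_{j=1}^nU_j,
  \qquad
  U_j=\sum_{m\geq1}\sum_{l=1}^n\Pr\nolimits_l(H_j<\tau_1,\ J_{\tau_m}=l,\ \tau_m\in\cdot\,),
\]
with $H_j=\inf\{t\geq0:J_t=j\}$. By the strong Markov property, the Laplace transform of $U_j$ is
\[
  \sum_{m\geq1}\sum_{l=1}^n\E_l[\e^{-(\lambda+s)H_j}]\,\lambda^m[\bm R(\lambda+s)^m]_{jl}
  =\sum_{m\geq1}\E_j[\e^{-s\zeta_m};\,\zeta_m<\tau_{m+1}],
\]
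where $\zeta_m=\inf\{t\geq\tau_m:J_t=j\}$. The equality comes from reading the two factors in the opposite order.

Consequently, for an interval $I'$, the number $U_j(I')$ is at most the expected number of gaps $[\tau_m,\tau_{m+1})$, $m\geq1$, that meet $I'$. This is at most $1+\lambda|I'|$ in general, and at most $\lambda|I'|$ when $0\in I'$. Taking $I'=I-T$ gives $\E[U_j(I-T)]\leq1-p+\lambda|I|$. Thus \eqref{eq:mecke} is at most $np+2n(1-p+\lambda|I|)$, which is \eqref{eq:count}.
\end{proof}

\section{Large-order behavior}\label{sec:asymptotics}

The aim of this section is to show that a loop variable which concentrates as well as $\Gamma_n$ must be asymptotically normal, with the same spread. Given the skeleton, $T$ is a sum of many small jumps, and Lemma~\ref{lem:moments} bounds its relative precision by $\ell$. The counting estimate then limits the average precision near any given time. We use it at high marking rates to exclude very narrow spikes, and at a rate just below $\sqrt n$ to obtain the sharp constant.

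\subsection{Normal approximation and smoothing}

\begin{lemma}\label{lem:normal}
Let $z$ be sufficiently large, $b=z^{-1}\log^2z$ and $b\log z\leq w\leq1$. Let $Y$ have L\'evy measure $\e^{-zy}\nu(\mathrm dy)$, where $\nu$ is a sum of at most $z^{20}$ stage measures. Write $\mu=\E[Y]$, $\sigma^2=\Var(Y)$ and $r=(\sigma^2+w^2)^{1/2}$. Then, for all $x\geq0$ and $t\in\R$,
\begin{align}
  \Pr(|Y-\mu|>xr)&\leq C\e^{-x},\label{eq:tail}\\
  \bigl|\E[\varphi_w(t-Y)]-\varphi_r(t-\mu)\bigr|&\leq Cb/r^2+z^{-5},\label{eq:local}\\
  \bigl|\E[(\varphi_w-\varphi_{2w})(t-Y)]\bigr|&\leq Cw^2/r^3+z^{-5}.\label{eq:difference}
\end{align}
\end{lemma}

\begin{proof}
Jumps longer than $b$ are negligible. Indeed, $1/b\leq z/4$, so Lemma~\ref{lem:moments} at $z/2$ gives
\[
  \int_b^\infty y^3\e^{y/b}\e^{-zy}\nu(\mathrm dy)
  \leq2z^{19}\sup_{y\geq b}y^2\e^{-zy/4}\leq z^{-100}.
\]
The remainder $|\e^v-1-v-v^2/2|$ is at most $|v|^3/4$ for complex $|v|\leq1$, and at most $|v|^3\e^{|v|}$ in general. Hence, for complex $|u|\leq1/b$,
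\[
  \E[\e^{u(Y-\mu)}]=\exp\bigl\{\tfrac12\sigma^2u^2+\rho(u)\bigr\},
  \qquad|\rho(u)|\leq\tfrac14b\sigma^2|u|^3+z^{-90}.
\]
Taking $u=\pm1/r$ proves \eqref{eq:tail}. For real $|\omega|\leq1/b$, the characteristic function $\phi$ of $Y-\mu$ satisfies
\[
  |\phi(\omega)|\leq2\e^{-\sigma^2\omega^2/4},\qquad
  |\phi(\omega)-\e^{-\sigma^2\omega^2/2}|\leq2\bigl(b\sigma^2|\omega|^3+z^{-90}\bigr)\e^{-\sigma^2\omega^2/4}.
\]
Fourier inversion now gives \eqref{eq:local} and \eqref{eq:difference}. For the latter, use
\[
  0\leq\e^{-w^2\omega^2/2}-\e^{-2w^2\omega^2}\leq\min\{1,2w^2\omega^2\}\,\e^{-w^2\omega^2/2}.
\]
In both cases the range $|\omega|>1/b$ contributes at most $Cw^{-1}\e^{-w^2/(2b^2)}\leq Cz\,\e^{-(\log z)^2/2}$.
\end{proof}

The next estimate says that smoothing slightly below the scale $n^{-1/2}$ changes the density by $o(\sqrt n)$.

\begin{proposition}\label{prop:smoothing}
Let $n$ be sufficiently large and let $T$ be a loop variable of order $n$ with density $f$. For $0<w\leq n^{-1/2}$ and $1/2\leq t\leq2$,
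\[
  \bigl|f(t)-\E[\varphi_w(t-T)]\bigr|\leq Cnw\log^7(1/w).
\]
\end{proposition}

\begin{proof}
Put $L=\log(1/w)$ and $g=\varphi_w-\varphi_{2w}$. It suffices to prove
\begin{equation}\label{eq:one-scale}
  \bigl|\E[g(t-T)]\bigr|\leq CnwL^7,
\end{equation}
because $f$ is continuous at $t$ and the bounds for $w/2,w/4,\dots$ can be added. Take the skeleton at rate $\lambda=L^4/w$. Let $\mu$ and $\sigma^2$ be the mean and variance of $T$ given $S$, and put $r=(\sigma^2+w^2)^{1/2}$.

By \eqref{eq:count}, $\Pr(\ell>\lambda^{20},\,T\leq3)\leq n(2+6\lambda)\lambda^{-20}$. Since $n\leq\lambda^2$ and $|g(x)|\leq w^{-1}\e^{-x^2/(8w^2)}$, the skeletons with $\ell>\lambda^{20}$ contribute $O(w)$ to \eqref{eq:one-scale}. Lemma~\ref{lem:normal} applies to all the others with $z=\lambda$. Those with $|\mu-t|>L^2r$ contribute $O(w)$, by \eqref{eq:tail} and the decay of $g$. By \eqref{eq:difference}, it remains to bound
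\begin{equation}\label{eq:remaining}
  w^2\,\E\bigl[r^{-3};\ |\mu-t|\leq L^2r\bigr].
\end{equation}

Split the expectation according to $\delta\leq r<2\delta$, where $\delta=w,2w,4w,\dots$. The classes with $\delta\geq1/(8L^2)$ contribute $O(w^2L^6)$ in total. Fix one of the $O(L)$ smaller values of $\delta$, and let $\Ecal_\delta$ be the event that $\delta\leq r<2\delta$ and $|\mu-t|\leq L^2r$. On this event $\mu\geq1/4$, so Lemma~\ref{lem:moments} gives $\ell\geq\mu^2/\sigma^2\geq1/(64\delta^2)$. Moreover, by Chebyshev's inequality, $T$ lies in $I=[t-3L^2\delta,t+3L^2\delta]$ with conditional probability at least $1/2$. Therefore
\[
  \Pr(\Ecal_\delta)\leq128\,\delta^2\,\E[\ell;\,T\in I]\leq Cn\lambda L^2\delta^3.
\]
Each such class contributes at most $Cw^2n\lambda L^2=CnwL^6$ to \eqref{eq:remaining}, which proves \eqref{eq:one-scale}.
\end{proof}

\subsection{Local Gaussian mixtures}

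We now describe the density on a window somewhat longer than $n^{-1/2}$. Put
\[
  I_n=[1,\,1+n^{-0.46}],
\]
and let the core $I_n^\circ$ consist of its points at distance at least $2n^{-0.47}$ from both endpoints. None of the exponents below is optimized.

\begin{proposition}\label{prop:local-mixture}
There is a sequence $\varepsilon_n\to0$ with the following property. Let $n$ be sufficiently large, let $T$ be a loop variable of order $n$ with density $f$, and put $p=\Pr(T\in I_n)$. Then there is a measure $\varrho$ on pairs $(v,\kappa)\in\R\times(0,\infty)$ such that
\begin{equation}\label{eq:mixture-moments}
  \int\mathrm d\varrho\leq p,\qquad\int\kappa^2\dd\varrho\leq2-p+\varepsilon_n,
\end{equation}
and, whenever $1+s/\sqrt n\in I_n^\circ$,
\begin{equation}\label{eq:mixture-density}
  \left|\frac1{\sqrt n}f\Bigl(1+\frac s{\sqrt n}\Bigr)-\int\kappa\,\varphi\bigl(\kappa(s-v)\bigr)\dd\varrho\right|\leq\varepsilon_n.
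\end{equation}
\end{proposition}

\begin{proof}
Set $w=n^{-0.51}$, $\lambda=n^{0.45}$ and $\Lambda=n^{0.54}$. All estimates are uniform in $T$ and in $t\in I_n^\circ$. Proposition~\ref{prop:smoothing} gives $f(t)=\E[\varphi_w(t-T)]+o(\sqrt n)$. Take the skeleton at rate $\lambda$ and write $\sigma^2=\Var(T\mid S)$. We discard, in turn, several events whose contribution to this expectation is $o(\sqrt n)$.

The skeletons with $\ell>\lambda^{20}$ are discarded as in the preceding proof. For the others, put $w_0=n^{-0.44}$. Since $\varphi_w\leq(w_0/w)\varphi_{w_0}$, estimate \eqref{eq:local} with $z=\lambda$ and width $w_0$ gives
\[
  \E[\varphi_w(t-T)\mid S]\leq Cn^{0.07}(\sigma^{-1}+1).
\]
Hence the skeletons with $\sigma\geq n^{-0.3}$ are discarded as well.

Given one of the remaining skeletons, write $T=T'+T''$ with independent summands whose L\'evy measures are
\[
  \e^{-\Lambda y}\nu_S(\mathrm dy)\qquad\text{and}\qquad(\e^{-\lambda y}-\e^{-\Lambda y})\nu_S(\mathrm dy),
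\]
respectively. Put $\mu'=\E[T'\mid S]$, $r^2=\Var(T'\mid S)+w^2$ and $u=\mu'+T''$. Estimate \eqref{eq:local} with $z=\Lambda$ gives
\[
  \E[\varphi_w(t-T)\mid S,T'']=\varphi_r(t-u)+O(n^{0.48}\log^2n).
\]
Since $\e^{-\lambda y}-\e^{-\Lambda y}\leq\Lambda y\e^{-\lambda y}$, we have $\E[T''\mid S]\leq\Lambda\sigma^2\leq n^{-0.06}$. Also $\Var(T''\mid S)\leq n^{-0.6}$, so
\[
  \Pr(T''>2n^{-0.06}\mid S)\leq n^{-0.48}.
\]
As $\varphi_r\leq n^{0.51}$, this event is discarded. So is the event $r>n^{-0.48}$, on which $\varphi_r\leq n^{0.48}$. Finally, if $r\leq n^{-0.48}$ and $u$ is farther than $n^{-0.47}$ from $I_n^\circ$, then $\varphi_r(t-u)=o(1)$.

Let $\Ecal$ be the event that remains, which is determined by $(S,T'')$. On $\Ecal$, the point $u$ lies in $I_n$ at distance at least $n^{0.01}r$ from the endpoints. Hence $\Pr(T\notin I_n\mid S,T'')\leq C\exp(-n^{0.01})$ by \eqref{eq:tail}, and
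\[
  f(t)=\E\bigl[\varphi_r(t-u);\ \Ecal,\ T\in I_n\bigr]+o(\sqrt n).
\]
Let $\varrho$ be the distribution of $(v,\kappa)=(\sqrt n(u-1),1/(\sqrt n\,r))$ restricted to $\Ecal\cap\{T\in I_n\}$. This gives \eqref{eq:mixture-density} and the first bound in \eqref{eq:mixture-moments}. On $\Ecal$ we have $\mu'=u-T''\geq1-2n^{-0.06}$, so Lemma~\ref{lem:moments} yields $r^{-2}\leq(1+o(1))\ell$. The second bound now follows from \eqref{eq:count}, because $\lambda|I_n|=n^{-0.01}$.
\end{proof}

By Cauchy--Schwarz,
\begin{equation}\label{eq:kappa-mean}
  \int\kappa\dd\varrho\leq\sqrt{p(2-p)+\varepsilon_n}.
\end{equation}
Any $t>0$ can be moved to the midpoint of $I_n$ by rescaling. Therefore, uniformly over loop laws of order $n$ and over $t$,
\begin{equation}\label{eq:weighted-peak}
  \frac{tf(t)}{\sqrt n}\leq\varphi(0)\sqrt{p_t(2-p_t)}+o(1),
\end{equation}
where $p_t$ is the probability of the dilate of $I_n$ with midpoint $t$. Since $p(2-p)\leq1$, this is already \eqref{eq:intro-peak} up to a factor $1+o(1)$. It also shows that any fixed loss of mass to replicas lowers the peak.

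\subsection{Nearly extremal laws}

From here on, limits are taken along a sequence of orders $n\to\infty$, and the dependence of $T$ on $n$ is suppressed.

\begin{proposition}\label{prop:rigidity}
Let $T$ be loop variables of order $n$, and let $\sqrt n\,h_n\to x\in[0,\infty)$. If $q_T(h_n)\geq q_n(h_n)$, then each $T$ can be rescaled so that $\sqrt n(T-1)$ converges in law to a standard normal variable.
\end{proposition}

\begin{proof}
We use one observation twice. If $\int\kappa\dd\varrho\geq1-o(1)$ in Proposition~\ref{prop:local-mixture}, then $p\to1$ by \eqref{eq:kappa-mean}. Expanding the square and using \eqref{eq:mixture-moments} then gives
\begin{equation}\label{eq:kappa-one}
  \int(\kappa-1)^2\dd\varrho\to0,\qquad\int\mathrm d\varrho\to1.
\end{equation}
In that case $\kappa$ may be replaced by $1$ in \eqref{eq:mixture-density}, at a cost $o(1)$ that is uniform in $s$.

Suppose first that
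\begin{equation}\label{eq:near-peak}
  q_T(0)\geq(\varphi(0)-o(1))\sqrt n.
\end{equation}
Rescale so that the supremum is attained at the midpoint $t_n=1+s_n/\sqrt n$ of $I_n$. By \eqref{eq:mixture-density}, the observation applies, and $\int\varphi(s_n-v)\dd\varrho\to\varphi(0)$. Hence $v-s_n\to0$ in $\varrho$-measure. It follows that $n^{-1/2}f(t_n+s/\sqrt n)\to\varphi(s)$ for every $s$. Scheff\'e's lemma and a further rescaling by $t_n\to1$ give the claim.

If $x=0$, then \eqref{eq:near-peak} follows from \eqref{eq:erlang-limit}. It remains to derive it when $x>0$. Choose $B$ with $|B|_\times=h_n$ and $\Pr(T\in B)\geq\Psi(x)-o(1)$. Tile $(0,\infty)$ by dilates of $I_n$. By averaging over the position of the tiling, we may assume that only a fraction $O(n^{-0.01})$ of the logarithmic length of $B$ lies outside the cores. We delete this part, which has probability $o(1)$ by \eqref{eq:weighted-peak}.

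Dilate the $i$th tile onto $I_n$. Let $p_i$ and $\varrho_i$ be given by Proposition~\ref{prop:local-mixture}, and let $x_i/\sqrt n$ be the Lebesgue measure of the dilated part of $B$ in that tile. Then $\sum_ix_i\to x$, and $\sum_i\varrho_i$ has mass at most one. A normal law with standard deviation $1/\kappa$ gives at most $\Psi(\kappa x_i)$ to a set of measure $x_i$. Thus \eqref{eq:mixture-density} and Jensen's inequality give
\[
  \Psi(x)-o(1)\leq\sum_i\int\Psi(\kappa x_i)\dd\varrho_i
  \leq\Psi\Bigl(\sum_ix_i\int\kappa\dd\varrho_i\Bigr).
\]
By \eqref{eq:kappa-mean}, every $\int\kappa\dd\varrho_i$ is at most $1+o(1)$, and it is at most $0.9$ unless $p_i>1/2$. Only one tile can have $p_i>1/2$. For that tile we must therefore have $x_i\to x$ and $\int\kappa\dd\varrho_i\to1$, and the rest of $B$ has probability $o(1)$.

Write $\varrho$ for the measure of that tile and $\widetilde B$ for its part of $B$ in the coordinate $s$. By \eqref{eq:kappa-one},
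\[
  \int\left(\int_{\widetilde B}\varphi(s-v)\dd s\right)\mathrm d\varrho\geq\Psi(x)-o(1).
\]
The inner integral is at most $\Psi(x)+o(1)$. Since $\varphi$ is symmetric and strictly unimodal, it can approach this value only if the symmetric difference of $\widetilde B$ and $[v-x/2,v+x/2]$ has measure $o(1)$. Hence $\varrho$ concentrates near a single value $v=v_n$, which corresponds to a point of the core. Taking $s=v_n$ in \eqref{eq:mixture-density} gives \eqref{eq:near-peak}.
\end{proof}

\section{Exact optimality of the Erlang law}\label{sec:exact}

This section removes the error terms. A normal density is strictly concave near its mode and is smaller everywhere else. For a nearly normal $T$, replacing short excursions by their mean and deleting long ones should therefore increase the concentration. To make this exact, we need convergence of the densities together with two derivatives, and a formula for the increase that is proportional to the excursion measures themselves.

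\subsection{The stages of a nearly normal law}

In this subsection, $T$ are loop variables of order $n$ such that $\sqrt n(T-1)$ converges in law to a standard normal variable. Write $T=\sum_{i=1}^k\xi_i(E_i)$, where $k=|V|\leq n$ and the $i$th stage has parameters $(\chi_i,d_i,\Pi_i)$ as in \eqref{eq:stage}. Fix $a_0>0$ and put
\[
  a=\frac{a_0}{\sqrt n},\qquad
  m_i=d_i+\int_{(0,a]}y\,\Pi_i(\mathrm dy),\qquad
  v_i=\int_{(0,a]}y^2\,\Pi_i(\mathrm dy).
\]
We use the standard criterion \cite[Theorem~15.14]{Kallenberg2002}. If infinitely divisible laws without Gaussian part converge to the standard normal law, then for every $\varepsilon>0$ their L\'evy measures have mass tending to zero outside $[-\varepsilon,\varepsilon]$, and second moment tending to one inside it.

\begin{lemma}\label{lem:stages}
We have
\begin{gather}
  \sum_i\Pi_i(a,\infty)\to0,\qquad
  \sqrt n\max_im_i\to0,\qquad
  \sqrt n\Bigl(\sum_im_i-1\Bigr)\to0,\label{eq:stages-one}\\
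  \frac kn\to1,\qquad
  \frac1n\sum_i(nm_i-1)^2\to0,\qquad
  n\sum_iv_i\to0.\label{eq:stages-two}
\end{gather}
\end{lemma}

\begin{proof}
Since $\Pr(\xi_i(u)>a)\geq1-\e^{-u\Pi_i(a,\infty)}$, formula \eqref{eq:stage-measure} shows that the $i$th stage measure gives at least $\log(1+\Pi_i(a,\infty))$ to $(a,\infty)$. The criterion thus yields the first limit.

Delete from each $\xi_i$ its jumps longer than $a$, and mark the resulting objects with a tilde. Then $\Pr(\widetilde T\neq T)\to0$, so the criterion also applies to $\widetilde T$ and its L\'evy measure $\widetilde\nu=\sum_i\widetilde\nu_i$. We have $\widetilde\chi_i(1/a)\geq m_i/(2a)$. For fixed $\varepsilon>0$, Lemma~\ref{lem:moments} at $z=1/(\varepsilon a)$ gives
\[
  \log\Bigl(1+\frac{m_i}{2a}\Bigr)
  \leq\int(1-\e^{-y/a})\,\widetilde\nu_i(\mathrm dy)
  \leq\widetilde\nu(\varepsilon a,\infty)+\frac1a\int_{(0,\varepsilon a]}y\,\widetilde\nu_i(\mathrm dy)
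  \leq o(1)+\e\varepsilon,
\]
uniformly in $i$. This proves the second limit.

The first three cumulants of the $i$th truncated stage are
\[
  m_i,\qquad m_i^2+v_i,\qquad 2m_i^3+3m_iv_i+\int_{(0,a]}y^3\,\Pi_i(\mathrm dy).
\]
Once $\max_im_i\leq a/3$, it follows that $\int y^3\,\widetilde\nu(\mathrm dy)\leq2a\Var(\widetilde T)$. For every fixed $K>2$, therefore,
\[
  \Bigl(1-\frac2K\Bigr)\Var(\widetilde T)\leq\int_{(0,Ka]}y^2\,\widetilde\nu(\mathrm dy)\leq\Var(\widetilde T).
\]
By the criterion, $n\sum_i(m_i^2+v_i)=n\Var(\widetilde T)\to1$. Convergence in law with bounded variances implies convergence of the means, which is the third limit. Finally, $n\sum_im_i^2\geq(n/k)(\sum_im_i)^2$ and $k\leq n$. This forces $k/n\to1$, $n\sum_im_i^2\to1$ and $n\sum_iv_i\to0$, and \eqref{eq:stages-two} follows.
\end{proof}

Let $T_0=\sum_im_iE_i$. By Lemma~\ref{lem:stages} and Lyapunov's theorem, $\sqrt n(T_0-1)$ is also asymptotically standard normal. The L\'evy measure of $T_0$ is $\theta_0(y)\dd y/y$, where $\theta_0(y)=\sum_i\e^{-y/m_i}$. The next lemma shows that $T$ and $T_0$ share a smooth component. It uses the argument of Blackwell and Freedman \cite{BlackwellFreedman1968} that a return probability cannot recover fully from a deep fall.

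\begin{lemma}\label{lem:theta}
For large $n$, both $\theta(y)$ and $\theta_0(y)$ are at least $0.4n$ on $0<y\leq10^{-4}/n$.
\end{lemma}

\begin{proof}
By \eqref{eq:stages-two}, there are $(1-o(1))n$ indices with $nm_i=1+o(1)$ and $n^2v_i=o(1)$. This proves the claim for $\theta_0$. For $\theta$, take $z=100n$ and use $\chi_i'(z)\geq m_i-zv_i$ and $\chi_i(z)\leq zm_i+\Pi_i(a,\infty)$. Then
\[
  \int_0^\infty\theta(y)\,z\e^{-zy}\dd y
  =\sum_i\frac{z\chi_i'(z)}{1+\chi_i(z)}
  \geq\Bigl(\frac{100}{101}-o(1)\Bigr)n>0.98n.
\]
The weight $z\e^{-zy}$ gives mass at most $0.01$ to $(0,10^{-4}/n)$, and $\theta\leq n$. Hence $\theta(y_0)\geq0.97n$ for some $y_0\geq10^{-4}/n$. By \eqref{eq:theta-bounds}, at most $0.12n$ states have $p_j(y_0)\leq3/4$. Since $k/n\to1$, at least $0.8n$ states of $V$ have $p_j(y_0)>3/4$.

For such a state, $p_j>1/2$ throughout $[0,y_0]$. Otherwise, by continuity, $p_j(y)=1/2$ for some $y<y_0$. Put $\bar p=p_j(y_0-y)$. The inequality $p_j(u+u')\leq p_j(u)p_j(u')+1-p_j(u)$, used in both orders, gives
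\[
  p_j(y_0)\leq\min\Bigl\{\frac12+\frac{\bar p}2,\ 1-\frac{\bar p}2\Bigr\}\leq\frac34,
\]
a contradiction. The lower bound in \eqref{eq:theta-bounds} completes the proof.
\end{proof}

We connect $T_0$ to $T_1=T$ by interpolating the L\'evy measures. For $0\leq\beta\leq1$, let $T_\beta$ have Laplace transform
\begin{equation}\label{eq:interpolation}
  \phi_\beta(s)=\prod_{i=1}^k(1+\chi_i(s))^{-\beta}(1+m_is)^{-(1-\beta)}.
\end{equation}
Independently of $T_\beta$, let $Z_i$ be distributed as $\xi_i(UE)+m_i(1-U)E$. Here $U$ is uniform on $[0,1]$, $E$ is a unit exponential, and $U,E,\xi_i$ are independent.

\begin{lemma}\label{lem:smooth}
The densities of $\sqrt n(T_\beta-1)$ and $\sqrt n(T_\beta+Z_i-1)$ converge to $\varphi$ together with their first two derivatives, uniformly on $\R$ and uniformly in $\beta$ and $i$.
\end{lemma}

\begin{proof}
The characteristic exponents of $\sqrt n(T_0-1)$ and $\sqrt n(T_1-1)$ converge to $-\omega^2/2$, and so do their convex combinations. By \eqref{eq:stages-one}, $\sqrt nZ_i\to0$ in probability, uniformly in $i$. Thus all the characteristic functions in question converge to $\e^{-\omega^2/2}$, uniformly in $\beta$ and $i$. We have $\int_0^x(1-\cos y)\dd y/y\geq c\log(1+x^2)$ for $x\geq0$. By Lemma~\ref{lem:theta} and Bernoulli's inequality, their moduli are therefore at most
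\begin{equation}\label{eq:domination}
  \Bigl(1+\frac{10^{-8}\omega^2}n\Bigr)^{-0.4cn}\leq(1+c'\omega^2)^{-3}
\end{equation}
for large $n$, with $c'>0$ absolute. Fourier inversion and dominated convergence give the claim.
\end{proof}

\subsection{Removal of the excursions}

\begin{theorem}[Erlang is the most concentrated]\label{thm:main}
For every $p\in(0,1)$ there is an integer $n_0(p)$ with the following property. Let $n\geq n_0(p)$, let $X$ be phase-type of order $n$, and let $h\geq0$ satisfy $hq_n(h)\leq p$. Then
\begin{equation}\label{eq:main}
  q_X(h)\leq q_n(h),
\end{equation}
with equality if and only if $X$ is Erlang with $n$ phases. The case $h=0$ is \eqref{eq:intro-peak}, and the case $h>0$ is \eqref{eq:intro-sets}.
\end{theorem}

\begin{proof}
It suffices to prove the theorem for loop variables. Indeed, \eqref{eq:main} then follows from Proposition~\ref{prop:mixture} and convexity. In the case of equality, all components attain the bound on the same set or point, so they are Erlang laws with a common scale.

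Suppose that the statement for loop variables fails. Along a sequence $n\to\infty$, there are then loop variables $T$ of order $n$, not Erlang with $n$ phases, and numbers $h_n\geq0$ such that
\begin{equation}\label{eq:contrary}
  h_nq_n(h_n)\leq p,\qquad q_T(h_n)\geq q_n(h_n).
\end{equation}
The function $hq_n(h)$ is increasing and $\Psi(\infty)=1$, so \eqref{eq:erlang-limit} shows that $\sqrt n\,h_n$ is bounded. We may assume that it converges to some $x\geq0$. By Proposition~\ref{prop:rigidity}, we may also assume that $\sqrt n(T-1)$ is asymptotically standard normal.

Define
\[
  H(v)=\frac1x\int_{-x/2}^{x/2}\varphi(s-v)\dd s,
\]
with $H=\varphi$ if $x=0$. This function is strictly decreasing on $[0,\infty)$, and $H''(0)=-\varphi(x/2)<0$. Choose $a_0>0$ so that $H''<0$ on $[0,a_0]$, and adopt the notation of the preceding subsection. Let $f_\beta$ be the density of $T_\beta$.

We first locate the optimal set for $T$. By Lemma~\ref{lem:smooth}, the function $tf_1(t)/\sqrt n$, written in the coordinate $s=\sqrt n(t-1)$, converges to $\varphi(s)$ with two derivatives on every interval $|s|\leq K$. It is thus strictly unimodal there for large $n$. At the other points $t\leq2$ it is at most $2\varphi(K)+o(1)$, and for $t>2$ it is $o(1)$ by \eqref{eq:weighted-peak}. Taking $K$ large, we see that the optimal set is an interval $[t_-,t_+]$, reduced to a point if $h_n=0$, with $\sqrt n(t_\pm-1)\to\pm x/2$. For a density $g$, put
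\[
  \Lcal(g)=\frac1{h_n}\int_{t_-}^{t_+}g(t)\dd t,
\]
read as $t_+g(t_+)$ if $h_n=0$. Then $\Lcal(f_1)=q_T(h_n)$ and $\Lcal(f_0)\leq q_{T_0}(h_n)$.

Next we differentiate along the interpolation. For $\Re(s)\geq0$,
\begin{align*}
  \log\frac{1+m_is}{1+\chi_i(s)}
  &=\bigl(m_is-\chi_i(s)\bigr)\int_0^1\frac{\mathrm du}{1+u\chi_i(s)+(1-u)m_is}\\
  &=\E[\e^{-sZ_i}]\int\bigl(\e^{-sy}-1+sy\,\mathbf 1_{\{y\leq a\}}\bigr)\,\Pi_i(\mathrm dy).
\end{align*}
By \eqref{eq:interpolation}, $\partial_\beta\phi_\beta(s)$ is $\phi_\beta(s)$ times the sum of these expressions over $i$. Let $H_{i,\beta}(y)$ be the value of $\Lcal$ at the density of $T_\beta+Z_i+y$. Fourier inversion, which is justified by \eqref{eq:domination}, gives the exact identity
\begin{equation}\label{eq:derivative}
  \frac{\mathrm d}{\mathrm d\beta}\Lcal(f_\beta)
  =\sum_{i=1}^k\int\Bigl\{H_{i,\beta}(y)-H_{i,\beta}(0)-yH_{i,\beta}'(0)\,\mathbf 1_{\{y\leq a\}}\Bigr\}\,\Pi_i(\mathrm dy).
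\end{equation}

By Lemma~\ref{lem:smooth}, the functions $v\mapsto n^{-1/2}H_{i,\beta}(v/\sqrt n)$ converge to $H$ with two derivatives, uniformly in $v$, $i$ and $\beta$. For large $n$, each $H_{i,\beta}$ is therefore strictly concave on $[0,a]$ and satisfies $H_{i,\beta}(y)<H_{i,\beta}(0)$ for all $y>a$. The integrand in \eqref{eq:derivative} is then negative for every $y>0$. Together with Lemma~\ref{lem:hypoexponential}, this gives
\[
  q_T(h_n)=\Lcal(f_1)\leq\Lcal(f_0)\leq q_{T_0}(h_n)\leq q_n(h_n).
\]
By \eqref{eq:contrary}, equality holds throughout. The first equality forces every $\Pi_i$ to vanish, so that $T$ has the law of $T_0$. The last forces $T_0$ to be Erlang with $n$ phases. This contradicts the choice of $T$.
\end{proof}

A law of order $n$ is also of order $\max\{n,n_0(1/2)\}$, so the correct rate holds without any threshold.

\begin{corollary}\label{cor:all-orders}
There is an absolute constant $C$ such that, for every $n\geq1$, every phase-type variable $X$ of order $n$ with density $f$ satisfies
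\[
  tf(t)\leq C\sqrt n,\qquad\Pr(X\in B)\leq C\sqrt n\,|B|_\times
\]
for all $t>0$ and all Borel sets $B\subset(0,\infty)$.
\end{corollary}

In particular, the gap between $n$ and $\sqrt n$ that separates general from reversible chains in discrete time \cite{NorrisPeresZhai2017} does not occur in continuous time.

\section{Harmonic clocks and transient growth}\label{sec:consequences}

This section gives two consequences. The first concerns the comparison that motivated the paper. By \cite[Corollary~4.4]{BattagliolaPeralta2026Harmonic}, for all large odd $N$ there is a harmonic ME clock $U_N$ of order at most $N$ with mean one and variance at most $2/N^2$. The Aldous--Shepp theorem shows that matching its mean and variance takes at least $N^2/2$ phases. The same order is needed even for a crude approximation of its distribution function, with no condition on moments.

\begin{corollary}\label{cor:separation}
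Let $X$ be phase-type of order $n$, and suppose that $|\Pr(X\leq t)-\Pr(U_N\leq t)|\leq\delta<1/2$ for all $t$. Then $n\geq c(1-2\delta)^3N^2$.
\end{corollary}

\begin{proof}
Put $\varepsilon=1-2\delta$ and $w=2/(N\sqrt\varepsilon)$. If $w>1/2$, then $\varepsilon N^2<16$ and the claim is trivial. Otherwise, Chebyshev's inequality gives $\Pr(|U_N-1|\leq w)\geq1-\varepsilon/2$, so that $\Pr(|X-1|\leq w)\geq\varepsilon/2$. This window has logarithmic length at most $4w$, and Corollary~\ref{cor:all-orders} yields $\varepsilon/2\leq4Cw\sqrt n$.
\end{proof}

The second consequence is a matrix inequality. For an $n\times n$ matrix $\bm B$ with spectrum in $\Re(z)\leq0$, the Kreiss matrix theorem in the form of \cite{LeVequeTrefethen1984,Spijker1991} states that
\[
  \sup_{t\geq0}\|\e^{\bm Bt}\|\leq\e n\sup_{\Re(z)>0}\Re(z)\,\|(z\bm I-\bm B)^{-1}\|.
\]
A real matrix is Metzler if its off-diagonal entries are nonnegative. For such matrices the best constant is of order $\sqrt n$, and we can identify it exactly when $n$ is large.

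\begin{corollary}\label{cor:kreiss}
Let $n\geq n_0(1/2)$, let $\bm B$ be an $n\times n$ Metzler matrix with spectrum in $\Re(z)\leq0$, and let $\|\cdot\|$ be any $\ell^r$ operator norm, $1\leq r\leq\infty$. Then
\[
  \sup_{t\geq0}\|\e^{\bm Bt}\|\leq\e M_n\sup_{\lambda>0}\lambda\|(\lambda\bm I-\bm B)^{-1}\|,
\]
and the constant $\e M_n$ cannot be reduced.
\end{corollary}

\begin{proof}
Fix $t>0$ and put $\lambda=1/t$ and $\bm G=\lambda\bm I-\bm B$. The matrix $\bm G^{-1}$ is nonnegative. For a strictly positive vector $\bm u$, let $\bm D$ be the diagonal matrix formed from the strictly positive vector $\bm G^{-1}\bm u$. Then $-\bm D^{-1}\bm G\bm D$ is an invertible subintensity matrix, and its absorption density from state $j$ is $[\e^{-\bm Gt}\bm u]_j/[\bm G^{-1}\bm u]_j$. Apply \eqref{eq:intro-peak} and let $\bm u$ tend to a coordinate vector. This gives $t\,\e^{-\bm Gt}\leq M_n\bm G^{-1}$ entrywise, that is,
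\[
  0\leq\e^{\bm Bt}\leq\e M_n\,\lambda(\lambda\bm I-\bm B)^{-1}.
\]
The norm inequality follows.

For sharpness, let $\bm B$ have entries $-1$ on the diagonal, $K$ on the superdiagonal, and zero elsewhere. As $K\to\infty$, the corner entry dominates both suprema. Their ratio tends to
\[
  \frac{\sup_{t>0}t^{n-1}\e^{-t}/(n-1)!}{\sup_{\lambda>0}\lambda/(1+\lambda)^n}=\e M_n.\qedhere
\]
\end{proof}

\section{Discussion}\label{sec:discussion}

At each fixed confidence level and every sufficiently large order, no phase-type clock has a shorter window than the Erlang clock. At level $p$ that window has logarithmic length $(\Psi^{-1}(p)+o(1))/\sqrt n$, whereas the harmonic ME clocks of \cite{BattagliolaPeralta2026Harmonic} need only $O(1/N)$. The quadratic advantage of ME clocks is therefore a statement about concentration itself and does not depend on measuring quality by the variance.

The two classes treat periodicity differently. In a harmonic clock, the profile within a period is designed separately from the weight of the replicas. In a Markov chain, repeated use of a state requires a random number of returns, and \eqref{eq:count} charges the additional precision against the probability of the peak.

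Theorem~\ref{thm:main} has two restrictions. The threshold $n_0(p)$ is not explicit, and our proof does not show that it stays bounded as $p\to1$. We conjecture that $q_X(h)\leq q_n(h)$ for all $n$ and all $h$. For chains without cycles, this follows from Lemma~\ref{lem:hypoexponential} by conditioning on the path. For general chains it remains open.

\begin{thebibliography}{99}

\bibitem{AldousShepp1987}
D.~Aldous and L.~Shepp.
The least variable phase type distribution is Erlang.
\emph{Stochastic Models}, 3:467--473, 1987.

\bibitem{BattagliolaPeralta2026Harmonic}
M.~L. Battagliola and O.~Peralta.
Least-variable harmonic matrix-exponential distributions.
arXiv:2609.14612, 2026.

\bibitem{BattagliolaPeralta2026Real}
M.~L. Battagliola and O.~Peralta.
Least variable matrix-exponential distributions with real spectrum.
arXiv:2608.29143, 2026.

\bibitem{BlackwellFreedman1968}
D.~Blackwell and D.~Freedman.
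On the local behavior of Markov transition probabilities.
\emph{Annals of Mathematical Statistics}, 39:2123--2127, 1968.

\bibitem{BladtNielsen2017}
M.~Bladt and B.~F. Nielsen.
\emph{Matrix-Exponential Distributions in Applied Probability}.
Springer, 2017.

\bibitem{HorvathEtAl2016}
I.~Horv\'ath, O.~S\'af\'ar, M.~Telek and B.~Z\'amb\'o.
Concentrated matrix exponential distributions.
In \emph{Computer Performance Engineering (EPEW 2016)}, pages 18--31. Springer, 2016.

\bibitem{Kallenberg2002}
O.~Kallenberg.
\emph{Foundations of Modern Probability}, second edition.
Springer, 2002.

\bibitem{LastPenrose2018}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2018.

\bibitem{LawlerLimic2010}
G.~F. Lawler and V.~Limic.
\emph{Random Walk: A Modern Introduction}.
Cambridge University Press, 2010.

\bibitem{LeJan2011}
Y.~Le~Jan.
\emph{Markov Paths, Loops and Fields}.
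Lecture Notes in Mathematics, volume 2026. Springer, 2011.

\bibitem{LeVequeTrefethen1984}
R.~J. LeVeque and L.~N. Trefethen.
On the resolvent condition in the Kreiss matrix theorem.
\emph{BIT}, 24:584--591, 1984.

\bibitem{Miclo2010}
L.~Miclo.
On absorption times and Dirichlet eigenvalues.
\emph{ESAIM: Probability and Statistics}, 14:117--150, 2010.

\bibitem{NorrisPeresZhai2017}
J.~Norris, Y.~Peres and A.~Zhai.
Surprise probabilities in Markov chains.
\emph{Combinatorics, Probability and Computing}, 26:603--627, 2017. arXiv:1408.0822.

\bibitem{OCinneide1991}
C.~A. O'Cinneide.
Phase-type distributions and majorization.
\emph{Annals of Applied Probability}, 1:219--227, 1991.

\bibitem{Spijker1991}
M.~N. Spijker.
On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem.
\emph{BIT}, 31:551--555, 1991.

\bibitem{Yao2002}
R.~Yao.
A proof of the steepest increase conjecture of a phase-type density.
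\emph{Stochastic Models}, 18:1--6, 2002.

\end{thebibliography}

\end{document}
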